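# Universal List Decoding for Arbitrarily Varying Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study communication over an arbitrarily varying channel (AVC) whose description is unknown to the encoder and the decoder. Alphabets are finite, inputs and states are unconstrained, codes are deterministic, and the error is averaged over messages. Fix an input distribution of full support and a rate $R$ in nats. Each non-symmetrizable AVC whose worst-case mutual information exceeds $R$ admits unique decoding at rate $R$. We ask what list size is needed if a single sequence of codes must have vanishing error on each of these AVCs.

We give a single-letter characterization of this list size and determine its growth as $R\to0$. It equals $|\mathcal Y|-1$ for binary inputs, where $\mathcal Y$ is the output alphabet. It is $\Theta(\log(1/R))$ for ternary inputs with binary outputs, and $\Theta(R^{-1/2})$ for all other alphabets. A list of size $24|\mathcal Y|^{5/2}R^{-1/2}$ suffices even if symmetrizable AVCs are included. For binary outputs and a uniform input on an even number of at least four letters, we find the exact list size at every rate.

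## I. Introduction

The decoder for a discrete memoryless channel does not need to know the channel law. Blackwell, Breiman and Thomasian [1] showed that one code can serve a whole class of channels. Goppa's maximum mutual information (MMI) decoder [2], [3] works at rate $R$ on every channel whose mutual information exceeds $R$. This universality extends to arbitrarily varying channels (AVCs) [4], where a jammer selects the channel at each use, if the encoder and decoder share secret randomness.

Without shared randomness, the coding theorems for AVCs assume that the jammer's set of channels is known. The capacity is then zero if the AVC is *symmetrizable*, and otherwise equals the random coding capacity [5], [6], [7]. Hughes [8] and Blinovsky, Narayan and Pinsker [9] found the smallest list size that restores the capacity of a symmetrizable AVC.

Chaudhuri, Sangwan, Bakshi, Dey and Prabhakaran [10] considered a compound AVC, in which the channel is one of two given AVCs. They found a new obstruction, *trans-symmetrizability*: two AVCs may each permit communication, although no code works for both. So knowledge of the channel has a value here that it lacks for memoryless channels.

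This paper measures that value. We let the compound state range over *all* non-symmetrizable AVCs that support rate $R$ under a fixed input distribution of full support. We then ask for the smallest list size with which one sequence of deterministic codes has vanishing average error on each of them.

The answer depends sharply on the alphabets (Table I). With two input letters, a list of size $|\mathcal Y|-1$ always suffices and is necessary at low rates. With three input letters and two output letters, the list size grows like $\log(1/R)$. In all other cases it grows like $R^{-1/2}$. The same order $R^{-1/2}$ suffices when symmetrizable AVCs are also admitted. For most alphabets, therefore, the promise that the unknown AVC is uniquely decodable saves at most a constant factor. For binary outputs, at least four inputs and a balanced input distribution, we show that it saves nothing.

The results can also be read in terms of multiple access channels with Byzantine users [11]. The list size above is the largest number of users who can share a channel so that each faces a non-symmetrizable AVC supporting rate $R$ when all the others jam.

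Csiszár and Narayan [12] gave conditions on an AVC under which simple rules, including MMI decoding, achieve capacity; see also the survey [13]. Lomnitz and Feder [14] obtained universal schemes using feedback and shared randomness, neither of which is available here. The closest works are [8], [9] and [10], whose criteria are special cases of Theorem 1. Our main contribution is the evaluation of that criterion in Theorems 2–4. Even for a single known AVC of small random coding capacity $C$, this lowers the bound of order $1/C$ on the smallest list [8] to the optimal order $1/\sqrt C$, for a fixed output alphabet.

Section II sets up the problem and Section III states the results. Section IV outlines the arguments, which are carried out in Section V and the Appendix.

## II. System model

*Notation:* Logarithms are natural and $h$ is the binary entropy function. The alphabets $\mathcal X,\mathcal Y$ are finite, each has at least two letters, and $m=|\mathcal Y|$. For a channel $W$ we write $W_x=W(\cdot|x)$. Its mutual information under input $P$ is $I(P,W)$, and its capacity is $C(W)$. For a vector $v$, let $\operatorname{osc}v=\max v-\min v$. Unmarked norms are maximum norms. A channel with outputs $\{0,1\}$ is identified with the vector $v(x)=W(1|x)$.

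An AVC is a nonempty compact convex set $\mathcal W$ of channels from $\mathcal X$ to $\mathcal Y$. A finite family of channels is identified with its convex hull, which does not affect the error defined below. Under the Hausdorff distance, the AVCs form a compact metric space. A *class* is a subset of this space.

An $(M,n,L)$ code consists of an encoder $f:[M]\to\mathcal X^n$ and a decoder $\phi$ that maps each $\boldsymbol y\in\mathcal Y^n$ to a set of at most $L$ messages. The jammer knows the code but not the message. The error on $\mathcal W$ is

$$
P_{\mathsf e}(\mathcal W)=\max_{W^{(1)},\dots,W^{(n)}\in\mathcal W}\ \frac1M\sum_{j=1}^M\ \sum_{\boldsymbol y:\,j\notin\phi(\boldsymbol y)}\ \prod_{t=1}^nW^{(t)}(y_t|f_t(j)).
$$

A sequence of $(M_n,n,L)$ codes has *rate $R$* if $M_n\ge e^{nR}$ for all large $n$. It is *universal* for a class $\mathfrak C$ if $P_{\mathsf e}(\mathcal W)\to0$ for each $\mathcal W\in\mathfrak C$. The convergence need not be uniform over the class.

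An AVC $\mathcal W$ is *symmetrizable* if there are output distributions $u(x,x')=u(x',x)$ such that, for every $x'$, the channel $x\mapsto u(x,x')$ lies in $\mathcal W$. By compactness, the symmetrizable AVCs form a closed class.

Throughout, $R>0$ and $P$ is an input distribution with $p_*=\min_xP(x)>0$. Pinsker's inequality gives, for each $y$,

$$
I(P,W)\ge p_*\big(\operatorname{osc}W(y|\cdot)\big)^2. \tag{1}
$$

We study two classes, both of which are open.

*All AVCs.* The class $\mathfrak A(P,R)$ consists of the AVCs with $\min_{W\in\mathcal W}I(P,W)>R$. The smallest list size of a rate-$R$ sequence that is universal for it is denoted by $L_{\mathsf{all}}(P,R)$.

*Non-symmetrizable AVCs.* The class $\mathfrak N(P,R)$ consists of the non-symmetrizable members of $\mathfrak A(P,R)$. The corresponding list size is denoted by $L_{\mathsf{ns}}(P,R)$.

The list size of an empty class is $0$. Clearly $L_{\mathsf{ns}}\le L_{\mathsf{all}}$.

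**Table I.** The smallest universal list as $R\to0$, for fixed alphabets and fixed $P$.

| Alphabets | $L_{\mathsf{ns}}(P,R)$ | $L_{\mathsf{all}}(P,R)$ |
|---|---|---|
| Two inputs, $m$ outputs | $m-1$ | $\Theta(R^{-1/2})$ |
| Three inputs, two outputs | $\Theta(\log(1/R))$ | $\Theta(R^{-1/2})$ |
| All other cases | $\Theta(R^{-1/2})$ | $\Theta(R^{-1/2})$ |

## III. Main results

### A. Universal communication over a class of AVCs

A *$k$-user channel* $V$ assigns an output distribution to each $(x_1,\dots,x_k)\in\mathcal X^k$. Its $i$-th *section* $\mathcal V_i$ is the convex hull of the channels obtained by fixing all inputs except $x_i$. This is the AVC that user $i$ faces when the other users jam.

**Joint symmetrizability:** AVCs $\mathcal W_1,\dots,\mathcal W_k$ are *jointly symmetrizable* if some $k$-user channel satisfies $\mathcal V_i\subseteq\mathcal W_i$ for all $i$.

Suppose $k$ codewords are fed into such a channel. For each $i$, the output is consistent with the AVC being $\mathcal W_i$, the $i$-th codeword being genuine, and the others being forged. For $k=2$ this is the trans-symmetrizability of [10]. When all the $\mathcal W_i$ coincide, averaging $V$ over permutations of its inputs gives the condition of [8], [9].

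**Theorem 1.** *Let $L\ge1$, and let $\mathfrak C\subseteq\mathfrak A(P,R)$ be a countable union of compact classes.*

*(i) If some $L+1$ members of $\mathfrak C$, not necessarily distinct, are jointly symmetrizable, then no sequence of $(M_n,n,L)$ codes with $M_n\to\infty$ is universal for $\mathfrak C$.*

*(ii) Otherwise, some sequence with rate $R$ and list size $L$ is universal for $\mathfrak C$.*

Open classes are countable unions of compact ones. Both of our classes are also closed under passing to smaller AVCs, and fixing one user's input can only shrink the other sections. This gives a single-letter characterization.

**Corollary 1.** *$L_{\mathsf{ns}}(P,R)$ is the largest $k$ for which some $k$-user channel has all its sections in $\mathfrak N(P,R)$. The same holds for $L_{\mathsf{all}}(P,R)$ and $\mathfrak A(P,R)$.*

### B. The smallest universal list

For a channel as in Corollary 1, independent inputs with law $P$ give $kR<\sum_iI(X_i;Y)\le\log m$. Hence $L_{\mathsf{all}}\le(\log m)/R$. The correct order is smaller, and the following example attains it.

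**Example 1.** Let $\mathcal X_1$ be a nonempty proper subset of $\mathcal X$. The *interleaving channel* has binary output, with

$$
V(1|x_1,\dots,x_k)=\tfrac1k\,\big|\{i:x_i\in\mathcal X_1\}\big|.
$$

Each section consists of the vectors $q\mathbf 1+\frac1k\mathbf 1_{\mathcal X_1}$ with $0\le q\le1-\frac1k$. By (1), each of these has mutual information at least $p_*/k^2$. This channel and the scale $1/k^2$ are familiar from fingerprinting [15]. There $V$ is chosen to make the information small, whereas here it is chosen to make the information large.

**Theorem 2.** *For all alphabets and all $R>0$,*

$$
\sqrt{p_*/R}-1\ \le\ L_{\mathsf{all}}(P,R)\ \le\ 24\,m^{5/2}/\sqrt R .
$$

**Remark 1.** The upper bound does not involve the input alphabet. Its proof (Lemma 8) also applies to a single AVC with random coding capacity $C=\min_{W\in\mathcal W}C(W)>0$. At most $24m^{5/2}/\sqrt C$ copies of this AVC are jointly symmetrizable, so its smallest list in the sense of [8] obeys the same bound. Example 1 shows that the exponent of $C$ is optimal.

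For $k\ge2$ the sections in Example 1 are symmetrizable, so the example gives no bound on $L_{\mathsf{ns}}$. The orthogonal channels of [10, Example 1], extended to more users, give only $L_{\mathsf{ns}}\ge\lfloor\log_2m\rfloor$ at low rates. The next theorem gives the true behaviour.

**Theorem 3.**

*(i) If $|\mathcal X|=2$, then $L_{\mathsf{ns}}(P,R)\le m-1$ for every $R$, with equality when $R<p_*/(m-1)^2$.*

*(ii) If $|\mathcal X|=3$ and $m=2$, then $L_{\mathsf{ns}}(P,R)=\Theta(\log(1/R))$ as $R\to0$ with $P$ fixed.*

*(iii) In all other cases, and for every $R$,*

$$
\tfrac12\sqrt{p_*/R}-1\ \le\ L_{\mathsf{ns}}(P,R)\ \le\ 24\,m^{5/2}/\sqrt R .
$$

Together with Theorem 1(i), this has the following consequence.

**Corollary 2.** *We have $L_{\mathsf{ns}}(P,R)\le1$ for every $R$ if and only if both alphabets are binary. If $|\mathcal X|\ge3$, then no sequence of codes with bounded list size and $M_n\to\infty$ is universal for all non-symmetrizable AVCs, however slowly $M_n$ grows.*

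### C. Channels with binary output

For binary outputs the interleaving channel is exactly extremal. Let

$$
R_k=\log2-h\Big(\frac{k-1}{2k}\Big),\qquad k=1,2,\dots
$$

Call $P$ *balanced* if some set of letters has probability $1/2$.

**Theorem 4.** *Let $m=2$, let $P$ be balanced, and let $0<R<\log 2$. Then*

$$
L_{\mathsf{all}}(P,R)=\max\{k:R_k>R\}.
$$

*If also $|\mathcal X|\ge4$, then $L_{\mathsf{ns}}(P,R)$ has the same value.*

This list size is asymptotic to $1/\sqrt{2R}$ as $R\to0$. For four equiprobable inputs and binary outputs, universal unique decoding is possible exactly when $R\ge R_2$, which is about $0.189$ bits. Higher rates are easier because fewer AVCs support them.

## IV. Proof Sketches

### A. Proof sketch for Theorem 1

The converse is the attack described in Section III-A. For achievability we use Ahlswede's elimination technique [5]. A short prefix conveys a seed up to a list of $L$ candidates, and the seed selects a code that is decoded by the MMI rule. As in [16], a number of seeds independent of the blocklength suffices for a fixed error.

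The prefix is the long code, and we analyse it through low-degree influences, as is done in hardness of approximation [17]. The jammer's sequence can depend appreciably, in low degree, on only a bounded number of codewords.

### B. Proof sketches for the lower bounds on the list size

Give a user two spare letters that behave like existing letters, except that with probability $\epsilon$ they overwrite the output by $0$ and by $1$, respectively. These two operations do not commute, and this rules out symmetrization for every $\epsilon>0$. Non-symmetrizability is an open condition, so the users of the interleaving channel can be treated one after another with decreasing values of $\epsilon$.

With only three input letters, the information is carried by a third output letter if there is one. Otherwise it is carried by the overwriting itself.

### C. Proof sketches for the upper bounds on the list size

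For Theorem 2, each user receives a random instruction to maximize or to minimize the probability of some output letter. The instructions are correlated so that changing one of them has little effect on average. At a Nash equilibrium, this leaves some user with a nearly useless channel.

For Theorem 4, we switch the users one at a time from a low input to a high input, and average the resulting inequalities over two opposite orders.

For Theorem 3(ii), most users must act on the output probability almost as affine maps. The maps of different users almost commute. An area argument in the plane then allows only boundedly many users at each dyadic scale.

## V. Complete Proofs

### A. Converse proof of Theorem 1

**Lemma 1.** *If $\mathcal W_1,\dots,\mathcal W_{L+1}$ are jointly symmetrizable, then every $(M,n,L)$ code satisfies $\sum_iP_{\mathsf e}(\mathcal W_i)\ge1-\binom{L+1}{2}/M$.*

*Proof.* Let $V$ be as in the definition. Draw independent uniform messages $J_1,\dots,J_{L+1}$ and pass their codewords through $V$ memorylessly to obtain $\boldsymbol Y$. Given all the messages except $J_i$, the codeword $f(J_i)$ passes through a product of members of $\mathcal W_i$. Hence $\Pr(J_i\notin\phi(\boldsymbol Y))\le P_{\mathsf e}(\mathcal W_i)$. The messages are distinct with probability at least $1-\binom{L+1}2/M$, and in that case the list misses one of them. ∎

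This proves Theorem 1(i).

### B. Achievability proof of Theorem 1

**Lemma 2.** *Let $\mathfrak K$ be a nonempty compact class in which no $L+1$ members are jointly symmetrizable. There is a constant $K_1$ such that, for every $J>L$, some code with $J$ messages and list size $L$ has error at most $K_1/J$ on every member of $\mathfrak K$.*

*Proof.* Put $k=L+1$. For a $k$-user channel $V$, let

$$
d_i(V)=\min_{\mathcal W\in\mathfrak K}\ \max_{x_{-i}}\ \operatorname{dist}\big(V(\cdot\,,x_{-i}),\mathcal W\big),
$$

where $V(\cdot\,,x_{-i})$ is the channel of user $i$ when the other inputs are $x_{-i}$. Each $d_i$ is continuous, and $\max_id_i(V)>0$ by hypothesis. By compactness there is $\eta>0$ with

$$
\max_id_i(V)>2\eta\quad\text{for every }V. \tag{2}
$$

*Encoder.* Index the channel uses by $(z,b)\in\mathcal X^J\times[N_0]$. Message $j$ sends $z_j$ at position $(z,b)$.

*Decoder.* Let $\hat V(z)$ be the empirical distribution of the outputs at the positions $(z,\cdot)$. For each $k$-element set $T\subseteq[J]$, average $\hat V(z)$ over the coordinates outside $T$. The result $\hat V_T$ is a $k$-user channel with users indexed by $T$. List $j$ if $d_j(\hat V_T)\le2\eta$ for every such $T$ containing $j$. By (2), at most $L$ messages are listed.

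*Error analysis.* Fix $\mathcal W\in\mathfrak K$ and the jammer's channels. Let $G(z)\in\mathcal W$ be their average over the positions $(z,\cdot)$. By Hoeffding's inequality we can choose $N_0$, independently of the jammer, so that when $j$ is sent,

$$
\|\hat V(z)-G(z)_{z_j}\|\le\eta\quad\text{for all }z \tag{3}
$$

with probability at least $1-1/J$.

Let $Z$ be uniform on $\mathcal X^J$, and put $G_T=\mathbb E[G(Z)\mid Z_T]$. This takes values in $\mathcal W$. The orthogonal decomposition on a product space [18, Ch. 8] gives mutually orthogonal functions $G^S$, $S\subseteq[J]$, such that $G_T=\sum_{S\subseteq T}G^S$ for every $T$. In particular,

$$
\sum_S\mathbb E\|G^S\|_2^2=\mathbb E\|G\|_2^2\le|\mathcal X|.
$$

Define $\iota_j=\sum_{S\ni j,\,|S|\le k}\mathbb E\|G^S\|_2^2$. Then $\sum_j\iota_j\le k|\mathcal X|$. So all but at most $k|\mathcal X|^{k+1}/\eta^2$ messages satisfy $\iota_j\le\eta^2|\mathcal X|^{-k}$.

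Take such a $j$ and a $k$-element set $T\ni j$. We have $\mathbb E\|G_T-G_{T\setminus j}\|_2^2\le\iota_j$, and each value of $Z_T$ has probability $|\mathcal X|^{-k}$. Hence $\|G_T-G_{T\setminus j}\|\le\eta$ everywhere. Under (3), $\hat V_T(z_T)$ is therefore within $2\eta$ of row $z_j$ of $G_{T\setminus j}(z_{T\setminus j})$. That channel lies in $\mathcal W$ and does not depend on $z_j$, so $d_j(\hat V_T)\le2\eta$. Thus $j$ is listed, and we may take $K_1=1+k|\mathcal X|^{k+1}/\eta^2$. ∎

**Lemma 3.** *Let $0<R'<R''$. There is a constant $K_2$ such that, for every $J$ and all large $n$, there are $J$ codes with parameters $(\lceil e^{nR'}\rceil,n,1)$ and the following property. On every channel sequence whose average $\bar W$ satisfies $I(P,\bar W)\ge R''$, the mean of their error probabilities is at most $K_2/J$.*

*Proof.* Put $\delta=(R''-R')/3$, and let $\mathcal S$ be the set of maps $\mathcal X\to\mathcal Y$. For $\boldsymbol s\in\mathcal S^n$, let $W^{\boldsymbol s}(y|x)$ be the fraction of times $t$ with $s_t(x)=y$. Call $\boldsymbol s$ *good* if $I(P,W^{\boldsymbol s})\ge R'+2\delta$.

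Draw the codewords independently from $P^n$. Decode to a codeword having the largest empirical mutual information with the output. Fix a good $\boldsymbol s$, acting by $y_t=s_t(x_t)$.

The joint type of the sent codeword and the output has mean $P\times W^{\boldsymbol s}$. By Hoeffding's inequality and uniform continuity, its mutual information is at least $R'+\delta$ except with exponentially small probability. Any other codeword is independent of the output, so it reaches this value with probability at most $(n+1)^{|\mathcal X|m}e^{-n(R'+\delta)}$. The expected error is therefore at most $e^{-2cn}$ for large $n$, where $c>0$ does not depend on $\boldsymbol s$.

Say that a code *fails* on $\boldsymbol s$ if its error exceeds $e^{-cn}$. By Markov's inequality this has probability at most $e^{-cn}$. Fix an integer $K_0>(\log|\mathcal S|)/c$ and draw $J$ independent codes. The probability that $K_0$ of them fail on a common good sequence is at most $|\mathcal S|^n2^Je^{-cK_0n}$, which tends to zero. Fix codes for which this does not happen.

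A general sequence $W^{(1)},\dots,W^{(n)}$ is simulated by independent random maps $S_t$ with $S_t(x)\sim W^{(t)}_x$. Since $\mathbb EW^{\boldsymbol S}=\bar W$, the sequence $\boldsymbol S$ is good with probability $1-o(1)$, uniformly over the permitted channel sequences. The mean error is at most $K_0/J+o(1)$, so $K_2=K_0+1$ suffices. ∎

*Proof of Theorem 1(ii).* First let $\mathfrak K\subseteq\mathfrak C$ be compact and nonempty. Let $R''>R$ be the minimum of $I(P,W)$ over all channels in its members, and fix $R'\in(R,R'')$.

A message is a pair $(j,j')$. Send $j\in[J]$ with the code of Lemma 2, and then send $j'$ with the $j$-th code of Lemma 3. For each listed $j$, the receiver decodes one $j'$. Since AVCs are convex, Lemma 3 applies to every jamming sequence, and the error is at most $(K_1+K_2)/J$ throughout $\mathfrak K$. For fixed $J$ the prefix has fixed length, so there are at least $e^{nR}$ messages when the total length $n$ is large.

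Now write $\mathfrak C$ as an increasing union of compact classes $\mathfrak K_l$. Choose $n_1<n_2<\cdots$ so that, for every $n\ge n_l$, some code with at least $e^{nR}$ messages has error at most $1/l$ throughout $\mathfrak K_l$. Using these codes for $n_l\le n<n_{l+1}$ gives a universal sequence. ∎

### C. Lower bounds on the list size

By Corollary 1 it suffices to construct multiuser channels. Unused output letters are given probability zero.

Example 1 proves the lower bound of Theorem 2. Suppose that $P(\mathcal X_1)=1/2$ in that example. The mutual information is then convex in $q$ and invariant under $q\mapsto1-\frac1k-q$. Its minimum is at the midpoint and equals $R_k$. This proves the lower bound on $L_{\mathsf{all}}$ in Theorem 4.

For Theorem 3(i), take $k=m-1$, $\mathcal X=\{0,1\}$ and $\mathcal Y=\{0,\dots,k\}$. Give output $i\ge1$ probability $x_i/k$, and give the remaining probability to output $0$. Every $W\in\mathcal V_i$ has $W(i|0)=0$ and $W(i|1)=1/k$. This excludes $u(0,1)=u(1,0)$, so $\mathcal V_i$ is non-symmetrizable. By (1), it lies in $\mathfrak N(P,R)$ when $R<p_*/k^2$.

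The remaining constructions use the following maps of $[0,1]$, where $0<\epsilon<1$:

$$
A_\epsilon(q)=(1-\epsilon)q,\qquad B_\epsilon(q)=(1-\epsilon)q+\epsilon .
$$

**Lemma 4.** *Let $\mathcal W$ have binary output, let $a,a',c,c'\in\mathcal X$, and let $0\le\beta<\epsilon^2/4$. Suppose that every $v\in\mathcal W$ satisfies*

$$
|v(a)-A_\epsilon v(c)|\le\beta,\qquad|v(a')-B_\epsilon v(c')|\le\beta .
$$

*Then $\mathcal W$ is non-symmetrizable.*

*Proof.* Suppose $u$ symmetrizes $\mathcal W$, and put $q=u(c,c')$. Then $u(a,a')$ is within $\beta$ of $A_\epsilon u(c,a')=A_\epsilon u(a',c)$, which is within $\beta$ of $A_\epsilon B_\epsilon q$. Likewise $u(a',a)$ is within $2\beta$ of $B_\epsilon A_\epsilon q$. But $B_\epsilon A_\epsilon q-A_\epsilon B_\epsilon q=\epsilon^2>4\beta$, which contradicts $u(a,a')=u(a',a)$. ∎

Given distinct letters $a,a'$, a binary-output $k$-user channel $V^{(0)}$, and numbers $\epsilon_1,\dots,\epsilon_k$, define

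$$
V^{(i)}(x_1,\dots,x_k)=\begin{cases}A_{\epsilon_i}V^{(i-1)}(x_1,\dots,x_k)&\text{if }x_i=a,\\ B_{\epsilon_i}V^{(i-1)}(x_1,\dots,x_k)&\text{if }x_i=a',\\ V^{(i-1)}(x_1,\dots,x_k)&\text{otherwise.}\end{cases} \tag{4}
$$

**Lemma 5.** *Let $|\mathcal X|\ge4$. If the sections of a $k$-user interleaving channel lie in $\mathfrak A(P,R)$, then $L_{\mathsf{ns}}(P,R)\ge k$.*

*Proof.* Choose one representative from $\mathcal X_1$ and one from its complement. Let $a,a'$ be two further letters, and let $c,c'$ be the representatives of their respective parts. Apply (4) to the interleaving channel.

The channel $V^{(i-1)}$ depends on $x_i$ only through whether $x_i\in\mathcal X_1$. So the $i$-th section of $V^{(i)}$ satisfies Lemma 4 with $\beta=0$, for every $\epsilon_i>0$.

Step $i$ moves each section by at most $\epsilon_i$ in Hausdorff distance. Both classes are open. We can therefore choose $\epsilon_i$ so small that all sections stay in $\mathfrak A(P,R)$ and the first $i-1$ stay in $\mathfrak N(P,R)$. By induction, all sections of $V^{(k)}$ lie in $\mathfrak N(P,R)$. ∎

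This proves the lower bounds on $L_{\mathsf{ns}}$ in Theorem 4 and, for $|\mathcal X|\ge4$, in Theorem 3(iii).

**Lemma 6.** *Let $|\mathcal X|=3$. For every $k$ there is a binary-output $k$-user channel whose sections are non-symmetrizable and contain only vectors with $\operatorname{osc}v\ge6^{-k}/2$.*

*Proof.* Write $\mathcal X=\{a,a',c\}$. Apply (4) with $V^{(0)}=0$ and $\epsilon_i=6^{-i}$. Fix $i$ and put $\epsilon=\epsilon_i$.

With the other inputs fixed, the steps before $i$ produce a constant. The steps after $i$ apply a map $q\mapsto\lambda q+\mu$ with

$$
0\le\mu\le1-\lambda\le\sum_{j>i}\epsilon_j<\epsilon/5 .
$$

The resulting channel $v$ of user $i$ satisfies

$$
v(a)-A_\epsilon v(c)=\epsilon\mu,\qquad v(a')-B_\epsilon v(c)=-\epsilon(1-\lambda-\mu),\qquad v(a')-v(a)=\lambda\epsilon .
$$

The first two quantities are at most $\epsilon^2/5$ in absolute value, and the third is at least $\epsilon/2$. These bounds persist under convex combinations. Lemma 4 applies with $c'=c$. ∎

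By (1), we get $L_{\mathsf{ns}}\ge k$ whenever $R<p_*36^{-k}/4$. This is the lower bound in Theorem 3(ii).

Finally, let $|\mathcal X|=3$ and $m\ge3$. Let $F$ and $F'$ be the probabilities of output $1$ in Lemma 6 and Example 1, respectively. Give outputs $1,2,0$ the probabilities $F/2$, $F'/2$ and $1-(F+F')/2$. A symmetrization of a section would symmetrize the corresponding section of $F$, so none exists. Applying (1) to output $2$ gives mutual information at least $p_*/(4k^2)$. This completes the lower bound in Theorem 3(iii).

### D. Upper bounds on the list size

**Lemma 7.** *If $\mathcal X=\{0,1\}$ and all sections of a $k$-user channel are non-symmetrizable, then $k\le m-1$.*

*Proof.* The compact convex sets $\{W_0:W\in\mathcal V_i\}$ and $\{W_1:W\in\mathcal V_i\}$ are disjoint. Indeed, if $W_0=W'_1$, then $u(\cdot,1)=W$ and $u(\cdot,0)=W'$ define a symmetrization. So there is $g_i\in\mathbb R^m$ such that $\langle g_i,V(x_1,\dots,x_k)\rangle$ is positive when $x_i=1$ and negative when $x_i=0$.

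Suppose $\sum_i\alpha_ig_i=\alpha_0\mathbf 1$ with $\alpha_1,\dots,\alpha_k$ not all zero. Evaluating at the input with $x_i=1$ exactly when $\alpha_i>0$ gives $\alpha_0>0$. The complementary input gives $\alpha_0<0$. Hence $g_1,\dots,g_k,\mathbf 1$ are linearly independent in $\mathbb R^m$. ∎

This completes Theorem 3(i).

**Lemma 8.** *Every $k$-user channel has a section containing a channel $W$ with $C(W)\le576\,m^5/k^2$.*

*Proof.* We may assume $k\ge6m$, since otherwise the bound exceeds $\log m$.

Let $\Lambda=\mathcal Y\times\{+,-\}$. Draw a distribution $\theta$ on $\Lambda$ from the Dirichlet law with all parameters equal to $3$. Given $\theta$, draw labels $Z_1,\dots,Z_k$ independently from $\theta$. Let $N_z$ count the labels equal to $z$, and put $\kappa=k-1+6m\le2k$. Then

$$
\Pr(Z_i=z\mid Z_{-i})=\frac{|\{j\ne i:Z_j=z\}|+3}{\kappa}. \tag{5}
$$

Consider input distributions $\nu_{i,z}$ for $i\in[k]$ and $z\in\Lambda$. Given the labels, draw the inputs $X_i\sim\nu_{i,Z_i}$ independently. Let $Y$ be the output of $V$, and let $Q$ be its law. Define

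$$
W^i(y|x)=\mathbb E\,V(y|x,X_{-i}),
$$

so that $W^i\in\mathcal V_i$.

Regard each pair $(i,z)$ as a player with mixed strategy $\nu_{i,z}$. For $z=(y,\pm)$, let its payoff be $\pm\sum_x\nu_{i,z}(x)W^i(y|x)$. The payoffs are affine in each player's strategy, so this is a finite game, and it has an equilibrium [19]. Fix one. The channel $W^i$ does not depend on the strategies $\nu_{i,\cdot}$. Hence $\sum_x\nu_{i,z}(x)W^i(y|x)$ equals

$$
a_{iy}=\max_xW^i(y|x)\ \text{ for }z=(y,+),\qquad b_{iy}=\min_xW^i(y|x)\ \text{ for }z=(y,-).
$$

For all $i$, $y$ and $z$, equation (5) gives

$$
\sum_x\nu_{i,z}(x)W^i(y|x)=\mathbb E\Big[\mathbf 1\{Y=y,\ Z_i=z\}\,\frac{\kappa}{N_z+2}\Big]. \tag{6}
$$

Summed over $i$, the right side becomes $\kappa\,\mathbb E[\mathbf 1\{Y=y\}N_z/(N_z+2)]$. We subtract the case $z=(y,-)$ from the case $z=(y,+)$ and apply the Cauchy–Schwarz inequality. Writing $N=N_{(y,-)}$,

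$$
\sum_i(a_{iy}-b_{iy})\le\kappa\,\mathbb E\Big[\mathbf 1\{Y=y\}\frac2{N+2}\Big]\le4k\sqrt{Q(y)}\,\sqrt{\mathbb E(N+2)^{-2}} .
$$

Given $\theta$, the count $N$ is binomial with parameters $k$ and $\vartheta=\theta(y,-)$. Therefore

$$
\mathbb E\Big[\frac1{(N+1)(N+2)}\Big|\,\theta\Big]\le\frac1{(k+1)(k+2)\vartheta^2}.
$$

Since $\vartheta$ has law $\mathrm{Beta}(3,6m-3)$, we have $\mathbb E\vartheta^{-2}=(6m-1)(6m-2)/2\le18m^2$. Thus

$$
\sum_i(a_{iy}-b_{iy})\le12\sqrt2\,m\sqrt{Q(y)} .
$$

Since $\kappa\ge N_z+2$, equation (6) also gives $\Pr(Y=y,Z_i=z)\le a_{iy}$. So $Q(y)\le2m\,a_{iy}$ for every $i$. With the convention $0/0=0$, it follows that

$$
\sum_i\sum_y\frac{a_{iy}-b_{iy}}{\sqrt{a_{iy}}}\le24\,m^{5/2}.
$$

Choose $i$ whose inner sum is at most $24m^{5/2}/k$, and drop the index $i$. Put $S=\sum_ya_y$ and $Q'(y)=a_y/S$. For a fixed $x$, let $\delta_y=a_y-W(y|x)$. Then $0\le\delta_y\le a_y-b_y$ and $\sum_y\delta_y=S-1$. By Jensen's inequality and $\log t\le t-1$,

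$$
D(W_x\|Q')\le\log\sum_y\frac{W(y|x)^2}{Q'(y)}=\log S+\log\Big(2-S+\sum_y\frac{\delta_y^2}{a_y}\Big)\le\sum_y\frac{\delta_y^2}{a_y}\le\frac{576\,m^5}{k^2}.
$$

Finally, $C(W)\le\max_xD(W_x\|Q')$. ∎

With Corollary 1, this completes Theorem 2 and Theorem 3(iii).

**Lemma 9.** *Every binary-output $k$-user channel has a section containing a channel of capacity at most $R_k$.*

*Proof.* Let $\beta(q,q')=\sqrt{qq'}+\sqrt{(1-q)(1-q')}$. This function is concave, so

$$
\mathcal B=\Big\{v\in[0,1]^{\mathcal X}:\ \beta(v(x),v(x'))\ge\sqrt{1-k^{-2}}\ \text{ for all }x,x'\Big\}
$$

is compact and convex.

We first check that $C(v)\le R_k$ on $\mathcal B$. This is a known extremal property of the binary symmetric channel, and we include its short proof. Every row of $v$ is a mixture of the two extreme rows, so we may assume there are two inputs. Let $\beta$ be their coefficient.

The function $\mathcal E(c)=h\big((1-\sqrt{1-c^2})/2\big)$, familiar from [20], is increasing and convex on $[0,1]$, because $\mathcal E'(1/\cosh t)=t/\sinh t$. For the input law $(p,1-p)$, put $c=2\sqrt{p(1-p)}$. Then $H(X)=\mathcal E(c)$, and Jensen's inequality gives $H(X|Y)\ge\mathcal E(c\beta)$. The difference $\mathcal E(c)-\mathcal E(c\beta)$ is nondecreasing in $c$. Hence $I(X;Y)\le\mathcal E(1)-\mathcal E(\beta)\le R_k$.

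Now suppose that every section is disjoint from $\mathcal B$. Choose $g_i$ with

$$
\min_{v\in\mathcal V_i}\langle g_i,v\rangle>\max_{v\in\mathcal B}\langle g_i,v\rangle .
$$

The vector $g_i$ has entries of both signs, because $\mathcal B$ contains $\mathbf 0$ and $\mathbf 1$. After rescaling, $g_i=e^{-t_i}\mu_i^+-e^{t_i}\mu_i^-$, where $t_i$ is real and $\mu_i^\pm$ are distributions with disjoint supports.

Let $\delta=\arcsin(1/k)$. For any angle $\alpha$, let $v$ equal $\sin^2(\alpha+\delta)$ on the support of $\mu_i^+$ and $\sin^2\alpha$ elsewhere. This vector lies in $\mathcal B$, and

$$
\langle g_i,2v-\mathbf 1\rangle=e^{t_i}\cos2\alpha-e^{-t_i}\cos(2\alpha+2\delta).
$$

The maximum over $\alpha$ is $2s_i$, where $s_i=\sqrt{\sinh^2t_i+k^{-2}}$. Thus $\langle g_i,2v-\mathbf 1\rangle>2s_i$ throughout $\mathcal V_i$.

Let $\rho_i\in[-1,1]$ be the value of $2\Pr(Y=1)-1$ when the inputs are independent, users $j\le i$ use $\mu_j^+$, and the other users use $\mu_j^-$. Then

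$$
e^{-t_i}\rho_i-e^{t_i}\rho_{i-1}>2s_i .
$$

Multiply by $E_i=\exp\big(\sum_{j>i}t_j-\sum_{j<i}t_j\big)$ and sum over $i$. With $t=\sum_it_i$, telescoping gives both

$$
\sum_iE_is_i<\cosh t\qquad\text{and}\qquad\sum_iE_i\sinh t_i=\sinh t .
$$

Reversing the order of the users gives the same relations with $1/E_i$ in place of $E_i$. They therefore also hold with the weights $c_i=(E_i+1/E_i)/2\ge1$. By the triangle inequality in $\mathbb R^2$,

$$
\cosh t>\sum_ic_is_i\ge\sqrt{\sinh^2t+\Big(\sum_ic_i/k\Big)^2}\ge\cosh t,
$$

which is a contradiction. ∎

This completes Theorem 4. The last bound is proved in the Appendix.

**Lemma 10.** *There is an absolute constant $K$ with the following property. Let $|\mathcal X|=3$, $m=2$ and $0<\gamma\le1$. If all sections of a $k$-user channel are non-symmetrizable and contain only vectors with $\operatorname{osc}v\ge\gamma$, then $k\le K\log(2/\gamma)$.*

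A binary-output channel $v$ can be simulated by ignoring the input with probability $1-\operatorname{osc}v$. Hence $I(P,v)\le\operatorname{osc}v$. So Lemma 10 applies with $\gamma=R$, which completes Theorem 3(ii).

## Appendix

This appendix proves Lemma 10. Write $\mathcal X=\{1,2,3\}$ and regard $V$ as a function from $\mathcal X^k$ to $[0,1]$. Put $N=2^{24}$ and $\epsilon=1/(6N)$. The constants are not optimized.

*Step 1: A certificate for each user.* Fix $i$. As $u^1,u^2,u^3$ range over $\mathcal V_i$, the vectors $(u^x(x')-u^{x'}(x))_{x<x'}$ form a compact convex set. It omits the origin because $\mathcal V_i$ is non-symmetrizable. Separation gives a nonzero antisymmetric matrix $g$ such that

$$
\sum_x(gu^x)(x)>0\quad\text{for all }u^1,u^2,u^3\in\mathcal V_i .
$$

Write $gv=w\times v$ and normalize so that $\|w\|=1$. Define

$$
\tau(v)=\sum_x(w\times v)(x)=\det(\mathbf 1,w,v).
$$

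Let $v,v'\in\mathcal V_i$. Take one of the $u^x$ equal to $v'$ and the other two equal to $v$, and then exchange the roles of $v$ and $v'$. This gives

$$
-\tau(v)<\big(w\times(v'-v)\big)(x)<\tau(v')\qquad\text{for every }x. \tag{7}
$$

In particular $\tau(v)>0$. Moreover, $\tau(v)$ is twice the area of the triangle with vertices $(w(x),v(x))$. Hence $\tau(v)\le\operatorname{osc}w\cdot\operatorname{osc}v$.

Call user $i$ *regular* if $\operatorname{osc}w\le3\epsilon$. The entries of $w$ then have a common sign and moduli in $[1-3\epsilon,1]$.

*Step 2: Few users are irregular.* For $\omega\in\mathcal X^k$, let $V_r(\omega)$ be the mean of $V$ when each input independently equals $\omega_j$ with probability $r$ and is uniform otherwise. Put $\Gamma(r)=\max_\omega V_r(\omega)-\min_\omega V_r(\omega)$.

Varying one coordinate of $\omega$ shows that $r\gamma\le\Gamma(r)\le1$. The function $\Gamma$ is continuous and piecewise polynomial, and $\int_{1/2}^1\Gamma'/\Gamma\le\log(2/\gamma)$. So there are $r\in(1/2,1)$ and $\omega,\omega'$ such that $\Gamma(s)=V_s(\omega)-V_s(\omega')$ for $s$ near $r$, and

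$$
\Gamma'(r)\le2\log(2/\gamma)\,\Gamma(r).
$$

Let $v_i,v_i'\in\mathcal V_i$ be the channels of user $i$ when the other inputs are drawn around $\omega$ and $\omega'$, respectively. Since $\omega$ maximizes $V_r$ and $\omega'$ minimizes it, we have $v_i(\omega_i)=\max v_i$ and $v_i'(\omega_i')=\min v_i'$. With a bar denoting the uniform average,

$$
\Gamma'(r)=\sum_i\big(\max v_i-\bar v_i+\bar v_i'-\min v_i'\big)\ge\frac13\sum_i\big(\operatorname{osc}v_i+\operatorname{osc}v_i'\big).
$$

Write $\Gamma=\Gamma(r)$. All but at most $6\epsilon^{-1}\log(2/\gamma)$ users therefore satisfy $\operatorname{osc}v_i+\operatorname{osc}v_i'\le\epsilon\Gamma$.

Consider such a user. The values $V_r(\omega)$ and $V_r(\omega')$ are weighted averages of the entries of $v_i$ and $v_i'$, respectively. So $v_i-v_i'=\Gamma\mathbf 1+e$ with $\|e\|\le\epsilon\Gamma$. Since $\|w\times\mathbf 1\|=\operatorname{osc}w$, inequality (7) gives

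$$
\Gamma\operatorname{osc}w-2\epsilon\Gamma\ \le\ \|w\times(v_i-v_i')\|\ \le\ \epsilon\Gamma\operatorname{osc}w .
$$

Hence $\operatorname{osc}w\le3\epsilon$, and the user is regular.

*Step 3: Regular users act almost affinely.* For a regular user $i$, fix $v^0\in\mathcal V_i$ and put $\tau_i=\tau(v^0)$. For any $v\in\mathcal V_i$, the vector $w\times(v-v^0)$ is orthogonal to $w$, and by (7) its entries exceed $-\tau_i$. The entries of $w$ have one sign and moduli in $[1/2,1]$, so $\|w\times(v-v^0)\|\le4\tau_i$. Define

$$
\Phi_{xx'}(q)=v^0(x')+\frac{w(x')}{w(x)}\big(q-v^0(x)\big).
$$

Then $\Phi_{x'x}=\Phi_{xx'}^{-1}$, and

$$
|v(x')-\Phi_{xx'}(v(x))|\le8\tau_i\qquad\text{for all }v\in\mathcal V_i. \tag{8}
$$

Since $(1-3\epsilon)^N\ge1/2$, any product of at most $N$ slopes of such maps lies in $[1/2,2]$.

To an affine map $\Phi(q)=\lambda q+\mu$, associate the vector $\xi(\Phi)=(\lambda-1,\mu)\in\mathbb R^2$. Direct calculation gives

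$$
\xi(\Phi\circ\Psi)=\xi(\Phi)+\lambda\,\xi(\Psi),\qquad\xi(\Phi^{-1})=-\xi(\Phi)/\lambda,\qquad\Phi\circ\Psi-\Psi\circ\Phi\equiv\det\big(\xi(\Phi),\xi(\Psi)\big). \tag{9}
$$

For user $i$, put $\xi_i=\xi(\Phi_{12})$ and $\xi_i'=\xi(\Phi_{13})$. Then

$$
|\det(\xi_i,\xi_i')|=\tau_i/|w(1)|\ge\tau_i .
$$

So the parallelogram $H_i=\operatorname{conv}\{\pm\xi_i,\pm\xi_i'\}$ has area at least $2\tau_i$.

Let $\Delta_i=\max(\|\xi_i\|_1,\|\xi_i'\|_1)$. The two maps send $v^0(1)$ to $v^0(2)$ and $v^0(3)$, and these three numbers lie in $[0,1]$ and have oscillation at least $\gamma$. Hence

$$
\gamma/2\le\Delta_i\le3. \tag{10}
$$

*Step 4: Different users almost commute.* For a set $T$ of regular users, let $H(T)=\sum_{j\in T}H_j$ be the Minkowski sum. Let $T,T'$ be disjoint nonempty sets of regular users with $|T|+|T'|\le N$. We claim that

$$
|\det(\zeta,\zeta')|\le128\sum_{j\in T\cup T'}\tau_j\qquad\text{for all }\zeta\in H(T),\ \zeta'\in H(T'). \tag{11}
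$$

Assign to each user in $T\cup T'$ one of the moves $1\to2$, $2\to1$, $1\to3$, $3\to1$. Let $\Phi$ be the composition, in a fixed order, of the corresponding maps for $T$. Define $\Psi$ similarly for $T'$.

Start each of these users at the first letter of its move, and fix all other inputs. Executing the moves of $T$ before or after those of $T'$ leads to the same final input. By (8), in either order the final value of $V$ is within $16\sum_j\tau_j$ of the value predicted by composing the maps. By (9), therefore,

$$
|\det(\xi(\Phi),\xi(\Psi))|\le32\sum_{j\in T\cup T'}\tau_j .
$$

Also by (9), $\xi(\Phi)=\sum_{j\in T}c_j\zeta_j$, where each $c_j\ge1/2$ and $\zeta_j$ is the vertex of $H_j$ selected by the move of user $j$. Given a linear functional $\ell$, choose each $\zeta_j$ to maximize $\ell$ on $H_j$. These maxima are nonnegative, so $\ell(\xi(\Phi))\ge\frac12\max_{H(T)}\ell$. Thus the convex hull of the possible vectors $\xi(\Phi)$ contains $\frac12H(T)$. The same holds for $T'$, and (11) follows by bilinearity.

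*Step 5: Fewer than $2^{12}$ regular users have $\tau_j$ in any interval $(\tau/2,\tau]$.* We use the following fact. If $H,H'$ are origin-symmetric convex bodies in the plane and $|\det|\le b$ on $H\times H'$, then

$$
\operatorname{area}(H)\operatorname{area}(H')\le16b^2 .
$$

To see this, take as a basis two vectors of $H$ whose determinant $d$ is as large as possible. By Cramer's rule, the coordinates in this basis have modulus at most $1$ on $H$ and at most $b/d$ on $H'$. The areas are therefore at most $4d$ and $4b^2/d$.

Suppose that $2s$ regular users have $\tau_j\in(\tau/2,\tau]$, where $s=1025$. Split them into sets $T,T'$ of size $s$. By the Brunn–Minkowski inequality, the square root of area is superadditive under Minkowski sums. So $H(T)$ and $H(T')$ each have area at least $s^2\tau$. By (11) we may take $b=256s\tau$. This gives $s^2\tau\le1024s\tau$, a contradiction.

*Step 6: Fewer than $N$ regular users have $\Delta_j$ in any interval $(\Delta/2,\Delta]$.* Suppose there are $N$ such users. Let $i$ be one of them with the largest $\tau_i$, and let $T'$ consist of the other $N-1$. By Step 5, the sum of the $\tau_j$ over all $N$ users is at most $2^{13}\tau_i$. By (11) with $T=\{i\}$, every $\zeta\in H(T')$ satisfies

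$$
|\det(\xi_i,\zeta)|\le2^{20}\tau_i,\qquad|\det(\xi_i',\zeta)|\le2^{20}\tau_i .
$$

Cramer's rule then gives $\|\zeta\|_1\le2^{21}\Delta$.

On the other hand, choose a vertex of $H_j$ with $\ell_1$-norm $\Delta_j$ for each $j\in T'$. One of the two coordinates carries at least half of the total norm. Aligning the signs in that coordinate gives $\zeta\in H(T')$ with

$$
\|\zeta\|_1\ge(N-1)\Delta/4>2^{21}\Delta,
$$

a contradiction.

By (10) and Step 6, there are at most $N(1+\log_2(6/\gamma))$ regular users. By Step 2, there are at most $36N\log(2/\gamma)$ other users. This proves Lemma 10. ∎
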